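# The Long-Run Loss of Defensive Sequential Monte Carlo and an Efficiency Bound for Stationary State-Space Models

Claude

*Autonomous unpublished manuscript*

Proposals and control variates for sequential Monte Carlo are usually compared by their asymptotic variance at a fixed horizon, although an online filter runs indefinitely with a fixed number $N$ of particles. This article takes the horizon to infinity first. We consider correctly specified stationary models under a moment condition on the information that the state carries about future observations, without assuming ergodicity or filter stability. For defensive proposals with bounded auxiliary functions and control variates, we construct a restarted filter that uses $(1+o(1))N$ particles per step on average. Its long-run log-likelihood loss per observation is $(J+o(1))/(2N)$, where $J$ is the limit, when it exists, of the data-averaged asymptotic variance per observation. We also find the local minimax constant $J^*$ for all online forecasters that learn the transitions only by simulation, and show that $J$ can be brought arbitrarily close to $J^*$. The moment condition is verified for a class of linear Gaussian models and for the stationary stochastic volatility model.

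KEY WORDS: Control variates; Defensive proposal distribution; Local asymptotic minimax; Particle filter; Sequential prediction.

## 1. INTRODUCTION

Particle filters, beginning with Gordon, Salmond, and Smith (1993), are the standard simulation tool for online inference in a state-space model

$$X_0\sim\pi,\qquad X_t\mid X_{t-1}\sim M(X_{t-1},\cdot),\qquad Y_t\mid X_t\sim p(y\mid X_t)\,dy. \tag{1}$$

Throughout this article the spaces are standard Borel, $dy$ is $\sigma$-finite, $\pi$ is invariant for $M$, and the data are generated by (1).

Much of the work on sequential Monte Carlo (SMC) concerns the design of the sampling step. Li, Chen, and Tan (2016) combined a defensive mixture of proposals with control variates, using the likelihood weights of Tan (2004) in resampling as well as estimation. Their central limit theorem shows that the control variates reduce every term of the asymptotic variance. Two questions about safety and efficiency remain. First, the theorem fixes the horizon and lets $N$ grow. Can the variance it predicts be realized by a filter that never stops? Second, it compares particular algorithms. How well can any algorithm do with $N$ simulations per step?

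Existing answers to the first question rely on stability. Del Moral and Guionnet (2001) obtained time-uniform bounds under mixing conditions, and van Handel (2009) proved time-average consistency, without a rate, under ergodicity and tightness conditions. Whiteley (2013) and Douc, Moulines, and Olsson (2014) controlled the asymptotic variance on noncompact spaces. Bérard, Del Moral, and Doucet (2014) found a lognormal limit for the likelihood estimate, under mixing and with horizon proportional to $N$. More recently, Del Moral, Gerber, and Jasra (2026) proved time-uniform root-$N$ bounds for time-homogeneous Feynman–Kac models under Lyapunov conditions. The bounds of Del Moral and Gerber (2026) and the $\chi^2$ bounds of Golowich et al. (2026) require $N$ to grow with the horizon. On the second question, Douc, Moulines, and Olsson (2009) and Whiteley and Lee (2014) optimized within given families of filters. We know of no sharp bound over all simulation algorithms.

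In this article we answer both questions for the logarithmic loss. For an online estimate $W_T$ of the likelihood, define

$$\mathcal L=\limsup_{T\to\infty}\frac1T\,E\log\frac{p(Y_{1:T})}{W_T}. \tag{2}$$

The main idea is to extend defensive mixing from the next state to the history of the particles. Small reserve groups are restarted on dyadic time scales, and they take over when the main group fails. Under the moment conditions of Section 3.2, Theorem 1 shows that $2N\mathcal L$ is asymptotically the data-averaged variance per observation. Theorem 2 gives the efficiency bound $J^*$ for simulation algorithms, together with designs that approach it. Following Kong et al. (2003) and Tan (2004), it treats the simulated draws as data about an unknown measure.

Section 2 reviews the sampling step. Section 3 presents the algorithm and the theorems, and Section 4 gives examples. Proofs are in the Appendix.

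## 2. OVERVIEW OF RELATED BACKGROUND

### 2.1 SMC With Mixture Proposal, Control Variates, and Auxiliary Function

Write $\xi=(x,x')$ for a parent and its child. A *design* consists of an auxiliary function $\eta_t(x)$, a proposal $q_t(x,dx')$, and control variates $u_t(\xi)\in\mathbb R^m$ whose means under $q_t(x,\cdot)$ can be evaluated. All three may depend on $y_{1:t}$. The design also includes a ridge constant $\kappa>0$. It is *admissible* if $\eta_1=1$, $u_1=0$, and for a constant $A$,

$$1\le\eta_t\le A,\qquad q_t(x,\cdot)\ge M(x,\cdot)/A,\qquad |u_t|\le 1/2 .$$

A mixture $q_\alpha=\sum_i\alpha_iq_i$ with fixed positive proportions and with $M$ as a component satisfies the second condition. The control variates $(q_1-q_i)/q_\alpha$ of Li, Chen, and Tan (2016) satisfy the third after rescaling. Bounded functions of the parent alone are also allowed. The bootstrap design has $\eta_t=1$, $q_t=M$, and $u_t=0$.

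Tan's weights have the form $1/(1+\zeta^Tu)$. We use their linearization, made unbiased by sample splitting as in Avramidis and Wilson (1993) and kept nonnegative by a stopping rule. Take $N$ divisible by 3; this is unnecessary when $u_t=0$.

**Basic Filter:** Set $\Gamma_0=\pi$. At time $t$:

1. *Selection and propagation:* Draw $\xi^1,\dots,\xi^N$ independently from the probability measure $\hat\lambda_t(d\xi)\propto\Gamma_{t-1}(dx)\eta_t(x)q_t(x,dx')$. Put $\tilde u^j=u_t(\xi^j)-\hat\lambda_t(u_t)$.

2. *Calibration:* Split the draws into three equal folds, indexed by $a$ modulo 3. Let $\hat\Sigma_a$ be the average of $\tilde u^j\tilde u^{jT}$ in fold $a$. Form $s_a$ by adding the terms $3\tilde u^j/N$ of that fold in order, stopping as soon as the partial sum has norm above $\kappa-3/N$. Put $\zeta_a=(\hat\Sigma_{a+1}+\kappa I)^{-1}s_{a+2}$ and
$$\hat\lambda_t^N(\varphi)=\frac1N\sum_a\sum_{j\in\text{fold }a}(1-\zeta_a^T\tilde u^j)\,\varphi(\xi^j). \tag{3}$$

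3. *Weighting:* With $w_t(\xi)=(dM/dq_t)(\xi)\,p(Y_t\mid x')/\eta_t(x)$, define $\Gamma_t(h)=\Gamma_{t-1}(\eta_t)\,\hat\lambda_t^N(w_th)$ for functions $h(x')$.

The likelihood estimate is $\hat Z_t=\Gamma_t(1)$. Since $|s_a|\le\kappa$, the factors in (3) lie in $[0,2]$. If $\Gamma_t=0$, it stays zero.

### 2.2 The Asymptotic Variance

Let $\pi_t$ be the law of $X_t$ given $Y_{1:t}$, and let $\bar\eta_t=\eta_t/\pi_{t-1}(\eta_t)$. The ideal sampling law is $\lambda_t(d\xi)=\pi_{t-1}(dx)\bar\eta_t(x)q_t(x,dx')$. Relative to it, the law of $(X_{t-1},X_t)$ given $Y_{1:n}$ has density

$$R_{t,n}(\xi)=\frac1{\bar\eta_t(x)}\,\frac{dM}{dq_t}(\xi)\,\frac{p(Y_{t:n}\mid X_t=x')}{p(Y_{t:n}\mid Y_{1:t-1})}.$$

Define the residual variance

$$V(\lambda,\varphi)=\operatorname{var}_\lambda(\varphi-\beta^Tu),\qquad \beta=(\operatorname{var}_\lambda u+\kappa I)^{-1}\operatorname{cov}_\lambda(u,\varphi),$$

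where $u$ is the control variate of the step concerned. This $\beta$ minimizes $\operatorname{var}_\lambda(\varphi-\beta^Tu)+\kappa|\beta|^2$. Put

$$J_n=\frac1n\sum_{t=1}^nE\,V(\lambda_t,R_{t,n}). \tag{4}$$

This is the asymptotic relative variance of $\hat Z_n$ per observation, averaged over the data. With $\kappa=0$ it is the counterpart, for the likelihood, of equation (10) of Li, Chen, and Tan (2016).

Bounded $J_n$ does not control (2) for the basic filter. Suppose the $X_t$ are iid on $d\ge2$ symbols and $Y_t=X_t$. The bootstrap design has $J_n=d-1$, but eventually all its particles miss the observation, so $\mathcal L=\infty$ for every $N$.

## 3. DEFENSIVE SMC WITH RESERVE GROUPS

### 3.1 The New Algorithm

Fix an integer $k\ge5$ and a probability density $f$ for one observation. Put $\epsilon=2^{-k}$ and $B=\lceil\sqrt N\rceil$, and let $L$ be the largest power of two not exceeding $\epsilon N$. Take $N$ large enough that $B\le L$, and divide time into blocks of length $L$. Each group below is an independent basic filter, started from $\pi$ and applied to its own window of data.

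**Reserve SMC:** In each block:

1. *Main group:* Start $N$ particles with the chosen design $B$ steps before the block, and run them to its end.

2. *Reserve groups:* For each dyadic subinterval $I$ of length $2^{k-i}L$, where $k\le i\le k+\log_2L$, run a bootstrap filter on $I$ with $\lceil Ni^{-3/2}\rceil$ particles. Denote its likelihood estimate by $\hat Z_I$.

3. *Mixing:* With $I'$ and $I''$ the halves of $I$, put
$$U_{\{t\}}=\tfrac12\hat Z_{\{t\}}+\tfrac12f(Y_t),\qquad U_I=\tfrac12\hat Z_I+\tfrac12U_{I'}U_{I''}. \tag{5}$$
Let $U$ be the value for the whole block. Using the estimates of the main group, form the block factor
$$(1-\epsilon^2)\,\hat Z_{B+L}/\hat Z_B+\epsilon^2U. \tag{6}$$
In the first block, or if $\hat Z_B=0$, use $U$ instead.

The estimate $W_t$ is the product of the block factors. In the current block, each likelihood estimate and each factor $f$ uses only the data up to time $t$, and equals 1 if its interval has not begun.

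*Remark 1.* One reserve group of each length is active at any time. The average number of particles per step is therefore at most $N\{1+2/\sqrt{k-1}+o(1)\}$. Recursion (5) is the partition tree weighting of Veness et al. (2013), devised for changes in a data source. Here it repairs failures of the simulation.

*Remark 2.* The ratio $W_t/W_{t-1}$ is a convex combination of $f(Y_t)$ and the likelihood increments of the active groups, with weights known at time $t-1$. Its conditional mean given the past and $Y_t=y$ is a density $\hat p_t(y)$, the predictive density of the pooled particles mixed with $f$. By Jensen's inequality,

$$E\log\frac{p(Y_t\mid Y_{1:t-1})}{W_t/W_{t-1}}\ \ge\ E\,\mathrm{KL}\{p(\cdot\mid Y_{1:t-1})\,\|\,\hat p_t\}\ \ge0. \tag{7}$$

Thus $\mathcal L$ bounds the long-run forecast regret. By Pinsker's inequality, $\mathcal L/2$ bounds the time-averaged mean squared Monte Carlo error in the forecast of any $h(Y_t)\in[0,1]$.

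### 3.2 Theoretical Results

Let $\rho_{t,n}=p(Y_{t:n}\mid X_t)/p(Y_{t:n}\mid Y_{1:t-1})$, evaluated at the true state. Assume that:

(C1) $\sup_{1\le t\le n}E[\rho_{t,n}\log^4(e+\rho_{t,n})]<\infty$, the supremum being over both $t$ and $n$.

(C2) $E[\{p(Y_1)/f(Y_1)\}^a]<\infty$ for some $a>0$.

The terms of (4) for the bootstrap design are $E\rho_{t,n}-1$. Condition (C1) therefore asks only a logarithmic factor more than bounded variance terms. It bounds the information between past and future observations, but it does not require the state to be ergodic or the filter to forget. Condition (C2) concerns the choice of $f$. The marginal density always qualifies. A Cauchy density qualifies if $Y_1$ has a bounded Lebesgue density and a finite moment of some positive order.

Extend (1) to a stationary process on $\mathbb Z$, and let $\mathcal G=\sigma(Y_s:s\le0)$.

**Theorem 1.** *Suppose (C1) and (C2) hold and the design is admissible. Let $\mathcal L_{N,k}$ be the loss (2) of Reserve SMC. Then $J_n$ is bounded, and there are constants $\delta_k\to0$ such that*

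$$\liminf_nJ_n-\delta_k\le\liminf_{N\to\infty}2N\mathcal L_{N,k}\le\limsup_{N\to\infty}2N\mathcal L_{N,k}\le\limsup_nJ_n+\delta_k .$$

*For the bootstrap design, $J_n$ converges to*

$$J^B=\lim_{r\to\infty}E\left[\frac{p(Y_{1:r}\mid X_1)}{p(Y_{1:r}\mid\mathcal G)}\right]-1,$$

*the $\chi^2$ information between the state and the future observations given the past observations.*

If $J_n\to J$, letting $k$ grow slowly enough with $N$ gives $\mathcal L=(J+o(1))/(2N)$ with $(1+o(1))N$ particles per step on average. The variance reduction from multiple proposals and control variates is then retained in full over an infinite horizon.

### 3.3 The Efficiency Bound and the Choice of Design

Suppose now that the actual transition kernels $M_1,M_2,\dots$ are known only to satisfy

$$|dM_t(x,\cdot)/dM(x,\cdot)-1|\le\delta. \tag{8}$$

A *simulation forecaster* knows $\pi$, $M$, and the observation density. At time $t$, having seen $Y_{1:t-1}$, it makes $N_t$ calls. In each call it chooses a state $x$, possibly adaptively, and receives a new draw from $M_t(x,\cdot)$. It then reports a density for $Y_t$. The numbers $N_1,\dots,N_T$ are fixed in advance and average at most $N$. Memory and computation are unrestricted.

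Its risk is the expected Kullback–Leibler divergence from the actual predictive density to the reported one, averaged over $t\le T$. Let $\mathcal R(N,T,\delta)$ be the infimum, over all forecasters, of the largest risk under (8).

Writing $z=y_{1:r}$, and with $0/0=0$, define

$$v_r(x)=\int\frac{\operatorname{var}_{x'\sim M(x,\cdot)}\,p(z\mid X_1=x')}{p(z\mid\mathcal G)}\,dz .$$

By the Cauchy–Schwarz inequality, $v_r$ increases with $r$ to a limit $v$. Put

$$J^*=E\Big[\big\{E(\sqrt{v(X_0)}\mid\mathcal G)\big\}^2\Big].$$

Call an admissible design a *simulation design* if it proposes from the transition kernel, and $\eta_t$ and $u_t$ depend only on the parent and on $y_{1:t-1}$.

**Theorem 2.**

*(a) For every stationary model (1) and every $\delta>0$, including the case $J^*=\infty$,*
$$\liminf_{N,T\to\infty}2N\,\mathcal R(N,T,\delta)\ge J^*,$$
*with no restriction on the relative sizes of $N$ and $T$.*

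*(b) Under (C1), $J^*<\infty$, and for every $c>0$ some simulation design has $\limsup_nJ_n\le J^*+c$.*

*(c) Under (C1),*
$$\lim_{T\to\infty}\lim_{\delta\to0}\limsup_{N\to\infty}2N\,\mathcal R(N,T,\delta)=J^*,$$
*and the same holds with $\liminf$ in $N$.*

For a simulation design, $W_t/W_{t-1}$ is a function of $Y_t$ that is available before $Y_t$ is seen. Its integral has conditional mean one, so normalizing it does not increase the loss, by Jensen's inequality. Reserve SMC is then a simulation forecaster. Part (c) identifies $J^*$ as the local minimax constant. Part (b) and Theorem 1 show that this constant can be approached over an infinite horizon. That last statement is proved at the model itself; we do not claim it uniformly over (8) when $T=\infty$.

The proof of (b) gives a guideline. The auxiliary function should approximate $\sqrt v$, which measures how much the future observations depend on the next transition from $x$. The control variates should include functions of the parent, which remove the resampling variance. A square-root rule for a fixed target appears in Douc, Moulines, and Olsson (2009), and Gerber, Chopin, and Whiteley (2019) removed resampling variance by ordering the particles. Designs that use closed-form transition densities have more information than a simulation forecaster, and part (a) does not restrict them.

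## 4. EXAMPLES

**Proposition 1.** *Condition (C1) holds in the following models, and (C2) holds with a Cauchy density.*

*(a) The state is a centered stationary Gaussian Markov chain, possibly of infinite dimension, $Y_t\in\mathbb R^d$ is a linear function of $X_t$ plus independent $N(0,I)$ noise, and $\sum_{i\ge0}E|E(Y_i\mid X_0)|^2<\infty$.*

*(b) The state is the stationary process $X_t=\phi X_{t-1}+\sigma\varepsilon_t$ with $|\phi|<1$ and $\sigma>0$, and $Y_t=\bar\sigma e^{X_t/2}e_t$, with independent standard normal noises.*

Part (a) covers all stable finite-dimensional linear Gaussian models with nonsingular observation noise. It also covers $Y_t=\sum_{i\ge0}a_i\varepsilon_{t-i}+e_t$ with $\sum_i(i+1)a_i^2<\infty$ and state $(\varepsilon_t,\varepsilon_{t-1},\dots)$. In that model, filters started at different points remain mutually singular forever.

### 4.1 AR(1) Observed With Noise

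Take the state of part (b) and $Y_t=X_t+e_t$. The steady-state predictive variance solves $P=\sigma^2+\phi^2P/(1+P)$. The Fisher information of $Y_{1:\infty}$ about $X_1$ is $P/\sigma^2$, and about $X_0$ it is $\phi^2P/\{\sigma^2(1+P)\}$. Formula (A.9) with exponent 1 gives

$$J^B=\frac{P^2}{\sigma^2},\qquad J^*\le Ev(X_0)=J^B\left\{1-\frac{\phi^2}{(1+P)^2}\right\}.$$

The remaining part, $J^B\phi^2/(1+P)^2$, is variance between parents. When $\eta_t=1$, no choice of proposal and no control variate with conditional mean zero can reduce it. As $\phi\to1$ and $\sigma\to0$ it makes up almost all of $J^B$, while $J^*/J^B\to0$. This agrees with the finding of Li, Chen, and Tan (2016) that their gains shrink for persistent states, and it shows that large gains remain available there.

### 4.2 Stochastic Volatility

By Proposition 1(b), Theorem 1 applies at every stationary parameter value and to every admissible design. The proposal may mix any local approximation with the transition kernel. No bound on the observations or truncation of the state is needed.

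## 5. SUMMARY

For correctly specified stationary models satisfying (C1), reserve groups turn the fixed-horizon variance of an admissible design into its long-run loss at vanishing relative cost. Among simulation algorithms, the local minimax constant is $J^*$. The results concern likelihoods and forecasts, and do not cover features of the state that leave the observations unaffected. The algorithm requires draws from $\pi$, and $W_T$ is not unbiased given the data.

## APPENDIX A: PROOF OF RESULTS

In Lemmas A.1 and A.2, constants depend only on $A$, $\kappa$, $m$, and the bound in (C1) up to the horizon considered. These two lemmas use neither stationarity nor time homogeneity.

**Lemma A.1.** *For a fixed sampling law $\hat\lambda$, let $e(\varphi)=\hat\lambda^N(\varphi)-\hat\lambda(\varphi)$. Then $Ee(\varphi)=0$, and*

$$Ee(\varphi)^2\le\frac{C\hat\lambda(\varphi^2)}N,\quad Ee(\varphi)^4\le\frac{C\|\varphi\|_\infty^4}{N^2},\quad |NEe(\varphi)^2-V(\hat\lambda,\varphi)|\le\frac{C\|\varphi\|_\infty^2}{\sqrt N}.$$

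*Proof.* Let $\hat c_a$ be the average of $\tilde u\varphi$ in fold $a$, and let $\hat\beta_a=(\hat\Sigma_{a+1}+\kappa I)^{-1}\hat c_a$. With $\bar\varphi$ the sample mean,

$$e(\varphi)=\bar\varphi-\hat\lambda(\varphi)-\tfrac13\sum_a\hat\beta_a^Ts_{a+2}.$$

Here $\hat\beta_a$ is independent of $s_{a+2}$, and $|\hat\beta_a|\le|\hat c_a|/\kappa$. Each $s_a$ is a stopped martingale with increments at most $3/N$. Hence $Es_a=0$, $E|s_a|^2\le3/N$, and $E|s_a|^4\le C/N^2$. The first three claims follow.

Let $\bar u_a$ be the unstopped sum. By Doob's inequality, early stopping has probability at most $C/N$, so $E|s_a-\bar u_a|^2\le C/N^2$. Also $E|\hat\beta_a-\beta|^2\le C\|\varphi\|_\infty^2/N$. Thus $e(\varphi)$ differs from the centered sample mean of $\varphi-\beta^Tu$ by at most $C\|\varphi\|_\infty/N$ in $L^2$. This gives the last claim. □

For the basic filter put $\gamma_t=\Gamma_t/p(Y_{1:t})$, $\Lambda_t=\gamma_t(1)$, and $\tau=\min\{t:|\Lambda_t-1|>1/2\}$.

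**Lemma A.2.** *Under (C1), if $n/N\le\epsilon\le1/2$, then*

$$P(\tau\le n)\le\frac{C\epsilon}{\log^4(1/\epsilon)},\qquad E[\,|\log\Lambda_n|;\tau>n]\le C\sqrt{n/N}. \tag{A.1}$$

*As $\epsilon\to0$, uniformly over such $n$ and $N$,*

$$E[-\log\Lambda_n;\tau>n]=\frac{nJ_n}{2N}+o(\epsilon). \tag{A.2}$$

*Proof.* **Step 1: two martingales.** Put $c_t=\gamma_{t-1}(\bar\eta_t)$ and

$$\Delta_t(\varphi)=1\{\tau\ge t\}\,c_t\,(\hat\lambda^N_t-\hat\lambda_t)(\varphi).$$

Given the entire data sequence $Y$, these are martingale differences, even if $\varphi$ depends on $Y$. On $\{\tau\ge t\}$ we have $c_t\le3A/2$, and unbiasedness gives $E(c_t\hat\lambda_t\mid Y)=\lambda_t$. Lemma A.1 and Burkholder's inequality yield

$$E\Big\{\sum_{t\le n}\Delta_t(\varphi_t)\Big\}^2\le\frac CN\sum_{t\le n}E\lambda_t(\varphi_t^2),\qquad E\Big\{\sum_{t\le n}\Delta_t(\varphi_t)\Big\}^4\le CK^4\epsilon^2, \tag{A.3}$$

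the second when all $|\varphi_t|\le K$.

Let $h_{s,n}(x)=p(Y_{s+1:n}\mid X_s=x)/p(Y_{s+1:n}\mid Y_{1:s})$, with $h_{n,n}=1$. Then $c_t\hat\lambda_t^N(R_{t,n})=\gamma_t(h_{t,n})$ and $c_t\hat\lambda_t(R_{t,n})=\gamma_{t-1}(h_{t-1,n})$. The usual telescoping sum (Del Moral 2004) gives

$$S_n:=1+\sum_{t\le n}\Delta_t(R_{t,n})=\gamma_{\tau\wedge n}(h_{\tau\wedge n,n}).$$

Thus $ES_n=1$, and $S_n=\Lambda_n$ for $n\le\tau$.

The process $S_n$ is also a martingale in the filtration that reveals data and particles together. To see this, put $s=\tau\wedge n$. Averaging $S_{n+1}$ over the new particles gives $\gamma_s(h_{s,n+1})$. Integrating this against $p(y_{n+1}\mid Y_{1:n})$ gives at most $\gamma_s(h_{s,n})=S_n$. A supermartingale with constant mean is a martingale.

**Step 2: failure probability.** Since $R_{t,n}\lambda_t$ is the conditional law of the true pair, and $R_{t,n}(X_{t-1},X_t)\le A^2\rho_{t,n}$,

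$$E\lambda_t(R_{t,n}^2\,1\{R_{t,n}>K\})\le C/\log^4(e+K),\qquad K\ge0. \tag{A.4}$$

In particular $J_n\le C$ and $E(S_n-1)^2\le Cn/N$, which proves the second part of (A.1).

Truncate $R_{t,n}$ at $K=\epsilon^{-1/8}$ and write correspondingly $S_n-1=S'+S''$. By (A.3) and (A.4),

$$ES'^4\le C\epsilon^{3/2},\qquad ES''^2\le C\epsilon/\log^4(1/\epsilon). \tag{A.5}$$

The function $\chi(s)=\{(|s-1|-1/4)^+\}^2$ is convex, $\chi(S_\tau)\ge1/16$, and $\chi(S_n)\le32S'^4+2S''^2$. Doob's inequality proves the first part of (A.1).

**Step 3: variance.** Let $g$ be bounded, possibly depending on $Y$, and put $G=\bar\eta_t\,q_tg$. On $\{\tau\ge t\}$, telescoping gives

$$c_t\hat\lambda_t(g)-\lambda_t(g)=\gamma_{t-1}(G)-\pi_{t-1}(G)=\sum_{s<t}\Delta_s(R_{s,t-1}G_s).$$

Here $G_s(x')$ is the integral of $G$ under the law of $X_{t-1}$ given $X_s=x'$ and $Y_{1:t-1}$, so $|G_s|\le A\|g\|_\infty$. By (A.3), the right side has $L^2$ norm at most $C\|g\|_\infty\sqrt\epsilon$.

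For $|\varphi|\le K$, the quantity $V(\lambda,\varphi)$ is a Lipschitz function of the $\lambda$-means of $\varphi$, $\varphi^2$, $u$, $u\varphi$, and $uu^T$. Apply the last bound to these functions and to $g=1$. With Lemma A.1, (A.1), and $1/N\le\epsilon$, we obtain

$$|NE\Delta_t(\varphi)^2-EV(\lambda_t,\varphi)|\le C_K\sqrt\epsilon .$$

The square roots of the two terms on the left are seminorms in $\varphi$, each bounded by $C\{E\lambda_t(\varphi^2)\}^{1/2}$. By (A.4), the difference therefore tends to zero uniformly for $\varphi=R_{t,n}$. Summing over $t$ gives $E(S_n-1)^2=nJ_n/N+o(\epsilon)$.

**Step 4: the logarithm.** Put $D=S_n-1$. Since $ED=0$, Taylor's theorem gives

$$E[-\log S_n;\tau>n]=\tfrac12ED^2+E[D-\tfrac12D^2;\tau\le n]+O\{E\min(|D|^3,D^2)\}.$$

The middle term is $o(\epsilon)$ by (A.1), (A.5), and the Cauchy–Schwarz inequality. The last is $o(\epsilon)$ because $\min(|D|^3,D^2)\le8|S'|^3+4S''^2$. □

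Let $\tilde P$ be the law under which $(X_0,X_1,Y_{\le0})$ and $Y_{\ge1}$ keep their marginals and are independent. For $s\le\infty$, put

$$D_r=\frac{p(Y_{1:r}\mid X_1)}{p(Y_{1:r})},\qquad G_{s,r}=\frac{p(Y_{1:r}\mid Y_{1-s:0})}{p(Y_{1:r})},\qquad F_{s,r}=\frac{D_r}{\sqrt{G_{s,r}}}.$$

**Lemma A.3.** *Under (C1), as $s,r\to\infty$, with $s=\infty$ allowed, these variables converge in $L^2(\tilde P)$ to limits $D$, $G$, and $F=D/\sqrt G$.*

*Proof.* The $\tilde P$-martingale $D_r$ has second moment $E\rho_{1,r}\le C$, so it converges in $L^2$ to $D=dP/d\tilde P$. Then $G_{s,r}=\tilde E(D\mid Y_{1-s:r})$ converges to $G=\tilde E(D\mid Y)$, which is positive $P$-almost surely.

Under $P$, the ratio $D_r/G_{s,r}$ has the law of $\rho_{s+1,s+r}$. These ratios are uniformly integrable by (C1), with Fatou's lemma for $s=\infty$, and they converge in probability to $D/G$. Hence

$$\tilde EF_{s,r}^2=E(D_r/G_{s,r})\longrightarrow E(D/G)=\tilde EF^2 .$$

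Also $F_{s,r}\to F$ in measure on $\{F>0\}$, so $\liminf\tilde E(F_{s,r}F)\ge\tilde EF^2$. Expanding the square proves the $L^2$ convergence. □

*Proof of Theorem 1.* **Step 1: the cost of a restart.** For adjacent intervals $I'$ and $I''$, let $\iota=\log\{p(Y_{I'\cup I''})/(p(Y_{I'})p(Y_{I''}))\}$. If their lengths are $s$ and $r$, then $Ee^\iota=\tilde EG_{s,r}^2\le\tilde ED^2<\infty$.

Whenever $Ee^{a\iota}\le C$, the inequality $a\iota^+\le i\log4+4^{-i}e^{a\iota}$ gives, for any event $\mathcal E$ and $i\ge1$,

$$E[\iota^+;\mathcal E]\le C\{iP(\mathcal E)+4^{-i}\}. \tag{A.6}$$

**Step 2: the reserve groups.** For a dyadic interval $I$, let $\iota_I$ be the variable $\iota$ for its two halves. For a singleton put $\iota_{\{t\}}=\log\{p(Y_t)/f(Y_t)\}$. Let $\mathcal E_I=\{\hat Z_I<p(Y_I)/2\}$ and $e_I=[\log\{p(Y_I)/(4U_I)\}]^+$.

Outside $\mathcal E_I$ we have $e_I=0$. On $\mathcal E_I$, use the second term of (5). In both cases

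$$e_I\le1_{\mathcal E_I}(\iota_I^++3)+e_{I'}+e_{I''},$$

with the last two terms absent for a singleton.

At level $i$ there are $2^{i-k}$ intervals, and the ratio of length to particle number is at most $2^{-i}i^{3/2}$. By (A.1), $P(\mathcal E_I)\le C2^{-i}i^{-5/2}$. Iterating the recursion and applying (A.6) gives, for the whole block $I_0$,

$$Ee_{I_0}\le C\sum_{i\ge k}2^{i-k}\,2^{-i}i^{-3/2}\le C\epsilon/\sqrt k. \tag{A.7}$$

**Step 3: one block.** Consider a block $I_0$ after the first, starting at time $s+1$. Let $\tilde p$ be the density of $Y_{I_0}$ given the preceding $B$ observations, and let $Q$ be the block factor divided by $\tilde p$. Write $\mathcal I_{s,r}$ for the mutual information between adjacent observation windows of lengths $s$ and $r$. The loss in the block is

$$\mathcal I_{s,L}-\mathcal I_{B,L}+E(-\log Q).$$

The array $\mathcal I_{s,r}$ is increasing in both indices and is bounded by Step 1. The difference therefore tends to zero as $N\to\infty$, uniformly in $s\ge B$.

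Apply Lemma A.2 to the main group with $n=B+L\le2\epsilon N$. By unbiasedness, $E(U/\tilde p)\le1$ and $EQ\le1$. On $\{\tau>n\}$ we have $\Lambda_n/\Lambda_B\ge1/3$, so

$$\log(1-\epsilon^2)\le\log Q-\log(\Lambda_n/\Lambda_B)\le3\epsilon^2U/\tilde p .$$

By (A.1) and (A.2),

$$E[-\log Q;\tau>n]=\frac{nJ_n}{2N}+o(\epsilon)+O(\sqrt{B/N}).$$

On $\{\tau\le n\}$, the second term of (6) gives

$$-\log Q\le\log(4/\epsilon^2)+[\log\{\tilde p/p(Y_{I_0})\}]^++e_{I_0}.$$

This event has probability at most $C\epsilon/k^4$. By (A.6) with $i=k$ and by (A.7), the right side contributes $o(\epsilon)$. Applying (A.6) to $\log Q$ gives the matching lower bound.

Every block after the first thus has loss $nJ_n/(2N)+o(\epsilon)$, plus a term that vanishes as $N\to\infty$, uniformly over blocks. The first block has finite loss by (A.7). The cumulative loss is nondecreasing by (7), so incomplete blocks do not affect (2). Divide by $L$, and use $n/L\to1$ and $N/L\le2/\epsilon$, to obtain the stated bounds.

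For the bootstrap design $J_n=n^{-1}\sum_t(E\rho_{t,n}-1)$, which tends to $J^B$ by Lemma A.3. □

*Proof of Theorem 2(a).* **Step 1: a prior.** Fix $r$, a partition $A_1,\dots,A_m$ of the state space, and a vector function $\psi(x,x')$ with $|\psi|\le K$. Require that, under every $M(x,\cdot)$, it have mean zero and covariance at most $I$. Put

$$M_t(x,dx')=\{1+\theta_{t,i}^T\psi(x,x')\}M(x,dx'),\qquad x\in A_i .$$

Let all coordinates of the $\theta_t$ be independent, with a symmetric cosine-squared density on an interval small enough for (8). It suffices to bound the Bayes risk. Since $\mathcal R$ increases with $\delta$, we may take $\delta$ as small as we wish. After averaging over the prior, $(X,Y)$ has exactly the law (1).

**Step 2: a chain rule.** Let $O_t$ contain the calls, responses, and randomization at time $t$. The total Bayes risk is at least

$$\sum_{n\le T}I(\theta_{1:n};Y_n\mid Y_{<n},O_{\le n})=\sum_{t\le T}\sum_{n=t}^TI(\theta_t;Y_n\mid\theta_{<t},Y_{<n},O_{\le n}),$$

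where $I(\cdot\,;\cdot\mid\cdot)$ is conditional mutual information. Given $(Y_{<n},O_{<n})$, the variable $O_n$ is independent of $\theta_{<n}$. The inner sum therefore equals $I(\theta_t;Y_{t:T},O_{t+1:T}\mid\theta_{<t},Y_{<t},O_{\le t})$. For $t\le T-r+1$, this is at least the conditional information between $\theta_t$ and $Z=Y_{t:t+r-1}$.

Let $\nu$ be the law of $X_{t-1}$ given $(\theta_{<t},Y_{<t})$. The later parameters average out, so given $(\theta_{\le t},Y_{<t},O_{\le t})$ the density of $Z$ is $d_0+\sum_i\theta_{t,i}^Td_i$, where

$$d_0(z)=\iint p(z\mid x')M(x,dx')\nu(dx),\qquad d_i(z)=\int_{A_i}\Psi(x,z)\nu(dx),$$

and $\Psi(x,z)=\int\psi(x,x')p(z\mid x')M(x,dx')$. Averaging over $\theta_t$ replaces it by its posterior mean $\hat\theta_t$. Both densities are at most $(1+\delta)d_0$, and $\mathrm{KL}(p\,\|\,p')\ge\frac12\int(p-p')^2/\max(p,p')$. The information is thus at least

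$$\frac1{2(1+\delta)}\,E\int\frac{\{\sum_i(\theta_{t,i}-\hat\theta_{t,i})^Td_i\}^2}{d_0}\,dz .$$

We use the van Trees inequality (Van Trees 1968; Gill and Levit 1995). For a likelihood that is smooth and positive in the parameter, and a smooth prior vanishing on the boundary of a box, the Bayes mean squared error matrix is at least the inverse of the sum of the average Fisher information and the prior information.

Condition on $(\theta_{<t},Y_{<t},O_{<t})$. The scores of successive calls are martingale differences. The average information in $O_t$ is therefore bounded by a block diagonal matrix with blocks $n_iI/(1-\delta)$, where $n_i$ is the expected number of calls in $A_i$. The prior information is $c_0I$, with $c_0$ independent of $N$ and $T$.

Put $H_t=\sum_{i=1}^m\|d_i/\sqrt{d_0}\|$, with norms in $L^2(dz)$. Since $\sum_in_i=N_t$, the Cauchy–Schwarz inequality bounds the total Bayes risk below by

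$$\sum_{t\le T-r+1}\frac{EH_t^2}{2(1+\delta)\{N_t/(1-\delta)+mc_0\}}. \tag{A.8}$$

The numerators depend neither on the forecaster nor on $N$. By convexity in $N_t$,

$$\liminf_{N,T\to\infty}2N\mathcal R\ge\frac{1-\delta}{1+\delta}\liminf_tEH_t^2 .$$

**Step 3: removing the past parameters.** Shift time $t$ to 1 in the stationary process $(\theta,X,Y)$. By martingale convergence, the $d_i$ tend to versions $d_i^\delta$ conditioned on the infinite past of $(\theta,Y)$. Let $H^\delta$ be the corresponding sum. Fatou's lemma gives $\liminf_tEH_t^2\ge E(H^\delta)^2$.

Put $d_i^\circ=E(d_i^\delta\mid\mathcal G)$ and define $H^\circ$ from these functions. They do not depend on $\delta$. We have

$$I(\theta_{1:T};Y_{1:T})\le I(\theta_{1:T};X_{0:T})\le T\delta^2,$$

so the time average of $I(\theta_{<t};Y_{t:t+r-1}\mid Y_{<t})$ is at most $r\delta^2$. Pinsker's inequality and the limit $t\to\infty$ give $E\int|d_0^\delta-d_0^\circ|\,dz\le\delta\sqrt{2r}$.

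For $c>0$, put $b_i=E[d_i^\delta\,1\{d_0^\delta>(1+c)d_0^\circ\}\mid\mathcal G]$. By Jensen's inequality,

$$E(H^\delta\mid\mathcal G)\ge(1+c)^{-1/2}\sum_i\big\|(d_i^\circ-b_i)/\sqrt{d_0^\circ}\big\| .$$

Since $|d_i^\delta|\le Kd_0^\delta$, we have $|b_i|\le Kd_0^\circ$, and hence

$$E\big\|b_i/\sqrt{d_0^\circ}\big\|^2\le K\,E\!\int|b_i|\,dz\le K^2(1+1/c)\,\delta\sqrt{2r}.$$

Letting $\delta\to0$ and then $c\to0$ gives $\liminf_\delta E(H^\delta)^2\ge E(H^\circ)^2$.

**Step 4: refining the prior.** Now let $\nu$ be the law of $X_0$ given $\mathcal G$. Then $H^\circ=\int\|\Psi_m(x,\cdot)/\sqrt{d_0^\circ}\|\,\nu(dx)$, where $\Psi_m$ is the $\nu$-average of $\Psi$ over the cell containing $x$. Refine the partition along a generating sequence. By martingale convergence and Fatou's lemma, $\Psi_m$ may be replaced by $\Psi$ in the lower bound.

Take $\psi(x,\cdot)$ to be an orthonormal basis of the mean-zero functions in $L^2(M(x,\cdot))$ that are constant on the cells of a second finite partition. Gram–Schmidt orthogonalization, padded with zeros, makes it measurable in $x$. Set $\psi(x,\cdot)=0$ wherever its supremum norm exceeds $K$. Let $K\to\infty$ and then refine the second partition. By Parseval's identity and martingale convergence, $|\Psi(x,z)|^2$ increases to $\operatorname{var}_{M(x,\cdot)}p(z\mid\cdot)$, whether or not this is finite.

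The bound becomes $E[\{E(\sqrt{v_r(X_0)}\mid\mathcal G)\}^2]$. Let $r\to\infty$. □

*Proof of Theorem 2(b).* Put $\bar F=\tilde E(F\mid X_0,Y)$. Lemma A.3 with $s=\infty$ gives

$$v(X_0)=\tilde E\{(F-\bar F)^2\mid X_0,\mathcal G\},$$

so $J^*\le Ev(X_0)<\infty$. Write $v$ for $v(X_0)$. Let $\eta$ be $\sqrt v$ clipped to $[1/K,K]$, and let $\bar\eta=\eta/E(\eta\mid\mathcal G)$. Since $\eta\le\min(K,\sqrt v+1/K)$ and $v/\eta\le\sqrt v+v1\{v>K^2\}/K$,

$$E(v/\bar\eta)\le J^*+E\sqrt v/K+E[v;v>K^2].$$

Fix $K$ so that the right side is below $J^*+c/3$.

The variable $\bar F/\sqrt G$ is a function of $(X_0,Y)$ and is square integrable under the probability measure $G\,d\tilde P$. By martingale convergence, there is a bounded $b$, depending only on finitely many observations and on the cell of $X_0$ in a finite partition $\{A_i\}$, such that $\tilde E\{(\bar F-b\sqrt G)^2/\bar\eta\}<c/3$.

For $t\ge2$, let $\eta_t$ be the function $K\,E(\eta\mid X_0=x,Y_{2-t:0})$ shifted to time $t$, and let $u_{t,i}=1_{A_i}(x)/\{2\eta_t(x)\}$. This is a simulation design with $A=K^2$. In the shifted picture $\bar\eta_t\to\bar\eta$ boundedly.

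For large $t$ and $r=n-t+1$, we can write $b/\bar\eta_t=\beta^Tu_t$ with a bounded, data-dependent $\beta$. The minimizing property in Section 2.2 gives

$$EV(\lambda_t,R_{t,n})\le E\lambda_t\{(R_{t,n}-\beta^Tu_t)^2\}+C\kappa=\tilde E\frac{(F_{t-1,r}-b\sqrt{G_{t-1,r}})^2}{\bar\eta_t}+C\kappa ,$$

where $C$ does not depend on $\kappa$. By Lemma A.3, the last expectation converges to

$$E(v/\bar\eta)+\tilde E\{(\bar F-b\sqrt G)^2/\bar\eta\}.$$

Choose $\kappa<c/(3C)$. The terms of (4) are uniformly bounded, so those with small $t$ or small $r$ do not affect the limit of the average. □

*Proof of Theorem 2(c).* At fixed $T$, all likelihoods and filters under (8) are within factors $1+O(\delta)$ of the unperturbed ones. Let $N\to\infty$ and then $\delta\to0$ in (A.8). The numerators converge to their unperturbed values, whose lower limit in $t$ is at least $E(H^\circ)^2$ by Fatou's lemma. Step 4 of part (a) gives the lower bound.

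For the upper bound, run one basic filter with the design of part (b), drawing from the actual kernels. Use

$$W_t=(1-N^{-2})\hat Z_t+N^{-2}p(Y_{1:t}),$$

where $p$ is the unperturbed likelihood, and normalize its increments as in Section 3.3. Lemma A.2 applies uniformly over (8), with $\epsilon=T/N$. Failure has probability $O(N^{-1}\log^{-4}N)$ and costs $O(\log N)$. The risk is therefore at most $J_T'/(2N)+o(1/N)$, where $J_T'$ is (4) for the perturbed model.

The perturbation changes $\lambda_t$ and $R_{t,T}$ by factors $1+O(\delta)$. Since $\kappa>0$ and $E\lambda_t(R_{t,T}^2)<\infty$, it follows that $J_T'\to J_T$ uniformly as $\delta\to0$. Let $T\to\infty$ and then $c\to0$. □

*Proof of Proposition 1.* In both models $Y_1$ has a bounded density and finite variance, which gives (C2).

(a) Let $s$ be the sum in the statement and $\mu=E(Y_{t:n}\mid X_t)$. The vector $Y_{t:n}-\mu$ is independent of $(X_t,Y_{<t})$ and has covariance $\Sigma\ge I$. The canonical correlations $r_j$ of $\mu$ and $Y_{t:n}$ given $Y_{1:t-1}$ therefore satisfy

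$$\sum_j\frac{r_j^2}{1-r_j^2}=\operatorname{tr}\{\Sigma^{-1}\operatorname{var}(\mu\mid Y_{1:t-1})\}\le s.$$

In canonical coordinates, $\log\rho_{t,n}=\frac12\sum_j\{r_j(G_j^2-G_j'^2)-\log(1-r_j^2)\}$ with independent standard normal $G_j,G_j'$. Thus

$$E\rho_{t,n}^{\,a}=\prod_j(1-r_j^2)^{-a/2}(1-a^2r_j^2)^{-1/2}. \tag{A.9}$$

This is bounded in $t$ and $n$ for any $a>1$ with $a^2s/(1+s)<1$, which implies (C1).

(b) Put $Z=(\log(Y_t^2/\bar\sigma^2),X_{t+1})$. Given $Z$, the observations $Y_{t:n}$ are independent of $(X_t,Y_{<t})$. The function $w^2\log^4(e+w)$ is convex. By Jensen's inequality it suffices to prove (C1) with $Z$ in place of $Y_{t:n}$, uniformly over the predictive density $e^{-g(x)}$ of $X_t$.

This density is a log-concave multiple of the stationary normal density, because marginals of log-concave functions are log-concave (Prékopa 1973). It is also a convolution with $N(0,\sigma^2)$. Hence $(1-\phi^2)/\sigma^2\le g''\le1/\sigma^2$. Translate $x$ and $z$ so that its mode is zero.

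The density of $Z$ given $x$ is a constant times $e^{-K_z(x)}$, where

$$K_z(x)=\tfrac12\{e^{z_1-x}-(z_1-x)\}+\frac{(z_2-\phi x)^2}{2\sigma^2}\ \ge\ \tfrac12 .$$

Directly, $|K_z'|\le CK_z$ and $|z|\le C\{K_z(x)+|x|\}$. Integrating over $x\in[z_1,z_1+1]$ shows that the marginal density of $Z$ is at least $e^{-C(1+|z|^2)}$. The required moment is therefore at most

$$C\int(1+|z|)^8\,E\{e^{-K_z(X_t)}\mid Z=z,Y_{1:t-1}\}\,dz .$$

Let $\mathcal B=\{x:K_z(x)\le c|z|\}$. For small $c$, every $x\in\mathcal B$ has $|x|\ge|z|/(2C)$. For large $|z|$, move such an $x$ one unit toward zero. This lowers $g$ by at least $(1-\phi^2)(|x|-1)/\sigma^2$ and raises $K_z$ by at most $e^Cc|z|$. If $c$ is small enough, the posterior density is multiplied by at least $e^{c'|z|}$ for some $c'>0$.

Hence $\mathcal B$ has posterior probability at most $2e^{-c'|z|}$. Outside $\mathcal B$ we have $e^{-K_z}\le e^{-c|z|}$. The integral is therefore bounded uniformly. □

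## REFERENCES

Avramidis, A., and Wilson, J. (1993), "A Splitting Scheme for Control Variates," *Operations Research Letters*, 14, 187–198.

Bérard, J., Del Moral, P., and Doucet, A. (2014), "A Lognormal Central Limit Theorem for Particle Approximations of Normalizing Constants," *Electronic Journal of Probability*, 19, no. 94.

Del Moral, P. (2004), *Feynman–Kac Formulae*, New York: Springer.

Del Moral, P., and Gerber, M. (2026), "A Perturbation Theory for Feynman–Kac Models and Their Particle Interpretations," arXiv:2610.21587.

Del Moral, P., Gerber, M., and Jasra, A. (2026), "A Lyapunov Approach to Uniform-in-Time Estimates for Feynman–Kac Particle Models," arXiv:2612.36283.

Del Moral, P., and Guionnet, A. (2001), "On the Stability of Interacting Processes With Applications to Filtering and Genetic Algorithms," *Annales de l'Institut Henri Poincaré (B)*, 37, 155–194.

Douc, R., Moulines, E., and Olsson, J. (2009), "Optimality of the Auxiliary Particle Filter," *Probability and Mathematical Statistics*, 29, 1–28.

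——— (2014), "Long-Term Stability of Sequential Monte Carlo Methods Under Verifiable Conditions," *The Annals of Applied Probability*, 24, 1767–1802.

Gerber, M., Chopin, N., and Whiteley, N. (2019), "Negative Association, Ordering and Convergence of Resampling Methods," *The Annals of Statistics*, 47, 2236–2260.

Gill, R., and Levit, B. (1995), "Applications of the van Trees Inequality: A Bayesian Cramér–Rao Bound," *Bernoulli*, 1, 59–79.

Golowich, N., Chen, F., Rohatgi, D., Singhal, R., Domingo-Enrich, C., Foster, D., and Krishnamurthy, A. (2026), "Reject, Resample, Repeat: Understanding Parallel Reasoning in Language Model Inference," arXiv:2603.07887.

Gordon, N., Salmond, D., and Smith, A. (1993), "Novel Approach to Nonlinear/Non-Gaussian Bayesian State Estimation," *IEE Proceedings F*, 140, 107–113.

Kong, A., McCullagh, P., Meng, X., Nicolae, D., and Tan, Z. (2003), "A Theory of Statistical Models for Monte Carlo Integration," *Journal of the Royal Statistical Society*, Series B, 65, 585–604.

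Li, W., Chen, R., and Tan, Z. (2016), "Efficient Sequential Monte Carlo With Multiple Proposals and Control Variates," *Journal of the American Statistical Association*, 111, 298–313.

Prékopa, A. (1973), "On Logarithmic Concave Measures and Functions," *Acta Scientiarum Mathematicarum*, 34, 335–343.

Tan, Z. (2004), "On a Likelihood Approach for Monte Carlo Integration," *Journal of the American Statistical Association*, 99, 1027–1036.

van Handel, R. (2009), "Uniform Time Average Consistency of Monte Carlo Particle Filters," *Stochastic Processes and Their Applications*, 119, 3835–3861.

Van Trees, H. (1968), *Detection, Estimation, and Modulation Theory, Part I*, New York: Wiley.

Veness, J., White, M., Bowling, M., and György, A. (2013), "Partition Tree Weighting," in *Proceedings of the Data Compression Conference*, pp. 321–330.

Whiteley, N. (2013), "Stability Properties of Some Particle Filters," *The Annals of Applied Probability*, 23, 2500–2537.

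Whiteley, N., and Lee, A. (2014), "Twisted Particle Filters," *The Annals of Statistics*, 42, 115–141.
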